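# Re-routing game: How many vehicles must be tagged to predict the cost of the herd

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the re-routing game, $M$ vehicles receive shortest or socially optimal routes, and a fraction of them switch greedily and simultaneously. A link with load $I$ costs $I^\gamma$. Mean-field theory follows one tagged vehicle on a typical link, while the exhaustive cavity approach follows all $M$. For fixed $\gamma>1$ and a fixed positive greedy fraction, we determine how accurately the exact link statistics of $q$ tagged vehicles can predict the final cost, in the worst case over networks. For integer $\gamma$, $\gamma$ vehicles give the exact cost, and $q<\gamma$ vehicles leave an error factor of order $M^{\gamma-q}$. If $\gamma$ has fractional part $\theta>0$, the best error factor is of order $(M/q^2)^{\theta(1-\theta)}$ for $\gamma<q\le\sqrt M$. Order $\sqrt M$ tagged vehicles are then necessary and sufficient for bounded error. The lower bounds come from pairs of planar networks of maximum degree three whose $q$-vehicle statistics coincide. In contrast, when ties are broken uniformly, one-vehicle probabilities conditioned on the entire recommended flow give the cost within a constant factor on every network.

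## I. Introduction

Route recommendations can relieve congestion without new roads, and globally optimized routes can be found by message passing [1]. Drivers need not obey them, however, and drivers who react to the same information may all crowd onto the same alternative [2]. A planner therefore needs to predict the cost after drivers have reacted.

Po, Yeung and Saad [3] formulated this problem as a re-routing game. Their cavity calculation tags one vehicle and treats switching decisions as independent. Po and Yeung [4] found that this misses a herd effect, and developed an exhaustive cavity approach that tags all $M$ vehicles. Its complexity is $O(3^{2M})$, and they evaluated it for $M=8$. They describe a trade-off between complexity and accuracy, and suggest tagging two vehicles as a compromise. Neither paper gives error bounds.

Here we determine how far any such compromise can go. We grant a method the *exact* joint statistics of $q$ tagged vehicles on a typical link, and let it process them in any way. For quadratic costs, two vehicles suffice for an elementary reason. This success depends on the exponent being an integer. For the cost $I^{3/2}$, for example, the best worst-case error factor is of order $(M/q^2)^{1/4}$ for $2\le q\le\sqrt M$, at any fixed positive greedy fraction. With shortest-path recommendations and $q\ll\sqrt M$, the statistics do not even determine whether switching helps or harms. These are bounds on information in the worst case over networks. They are not bounds on running time, or on the error within the random regular ensemble of Ref. [4].

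The closest mathematical work is the approximate inclusion–exclusion of Linial and Nisan [5]. They estimate the probability of a union of $M$ events from intersections of at most $q$ of them, reduce the problem to polynomials by linear programming duality, and find a threshold at $q\sim\sqrt M$. We use the same duality. Later work treats small errors, symmetric Boolean functions and adaptive queries [6–10]. A contrast between integer and non-integer exponents is also known in the estimation of Rényi entropy [11]. The present problem needs two further ingredients: networks on which optimal routing and best responses realize the extremal load distributions, and sharp *relative* error bounds for polynomial approximation of $I^\gamma$.

Section II defines the model and the error factor. Section III constructs the networks and solves the approximation problem. Section IV derives the theorems, and Sec. V concludes.

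## II. Model

We use the game of Refs. [3,4]. A connected undirected graph has $N$ nodes and link set $E$. Vehicles $\nu=1,\dots,M$ travel on simple paths from origins $\mathcal O_\nu\ne\mathcal D$ to a common destination $\mathcal D$. The variable $\sigma^\nu_e\in\{0,\pm1\}$ records whether, and in which direction, $\nu$ uses link $e$. The load and the social cost are

$$I_e=\sum_\nu|\sigma_e^\nu|,\qquad \mathcal H(\boldsymbol\sigma|\gamma)=\frac1M\sum_e I_e^\gamma,\qquad \gamma>1 .$$

The recommendation $\boldsymbol\sigma^*$, with loads $I^*_e$, minimizes $\mathcal H(\cdot|\gamma_r)$. We consider shortest paths ($\gamma_r=1$) and the social optimum ($\gamma_r=\gamma$). The best response $\tilde{\boldsymbol\sigma}^\nu$ of vehicle $\nu$ minimizes

$$\sum_e|\tilde\sigma^\nu_e|\,\bigl(1+I_e^*-|\sigma_e^{\nu*}|\bigr)^{\gamma-1}.$$

An independent, uniformly random set of $f_sM\ge1$ vehicles is greedy. These vehicles take their best responses and the others comply, which gives final loads $\tilde I_e$.

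Brackets denote the average over the greedy set, over ties, and over the instance if it is drawn from an ensemble with given $N$ and $|E|$. We write

$$\mathcal H_0=\langle\mathcal H(\boldsymbol\sigma^*|\gamma)\rangle,\qquad \mathcal H_1=\frac1M\sum_e\langle\tilde I_e^\gamma\rangle,\qquad \Delta\mathcal H=\frac{\mathcal H_1}{\mathcal H_0}-1 .$$

Ties may be broken by any rule, except in Sec. IV B. The positive constants $c,C$ and those implied by $\asymp$ depend only on $\gamma$ unless stated otherwise, and may change from line to line.

### A. Measurement of accuracy

Choose a link, its orientation, and an ordered list of $q$ distinct vehicles, all uniformly at random. The **$q$-vehicle statistic** $p_q$ is the joint law on this link of

$$\bigl(I^*;\ \sigma^{\nu_1*},\tilde\sigma^{\nu_1},\dots,\sigma^{\nu_q*},\tilde\sigma^{\nu_q}\bigr).$$

The mean-field approach works with $p_1$, and the exhaustive approach aims at $p_M$. The re-routing correlations of Ref. [4] are functions of $p_2$.

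A **closure of order $q$** is any function $\Phi$ of $p_q$, $N$, $|E|$ and the parameters $M,f_s,\gamma,\gamma_r$. The **optimal error factor** $\rho_q$ is the infimum of the numbers $\rho$ for which some closure satisfies

$$\mathcal H_1\le\Phi\le\rho\,\mathcal H_1\quad\text{on every instance.}$$

If errors in both directions are allowed, rescaling shows that the optimal factor is $\sqrt{\rho_q}$. Since $p_q$ and $|E|$ determine $\mathcal H_0$, estimating $\mathcal H_1$ is the same as estimating $1+\Delta\mathcal H$.

## III. Analytical Solution

Let $R_q(M)$ be the least $R$ for which a real polynomial $P$ of degree at most $q$ satisfies

$$x^\gamma\le P(x)\le R\,x^\gamma,\qquad x=0,1,\dots,M. \tag{1}$$

This is a linear program, and $P(x)=M^{\gamma-1}x$ shows that it is feasible for $q\ge1$. We first relate the game to this program and then estimate its value.

### A. The social cost from tagged vehicles

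**Lemma 1.** $\rho_q\le R_q(M)$.

*Proof.* Let $\pi_j$ be the probability that the first $j$ tagged vehicles all end up on the sampled link. The greedy set is independent of everything else, so $p_q$ and $f_s$ determine $\pi_1,\dots,\pi_q$. The final load of the sampled link satisfies $\langle\binom{\tilde I}{j}\rangle=\binom Mj\pi_j$. Hence $\Phi=(|E|/M)\langle P(\tilde I)\rangle$ is a closure of order $q$, and Eq. (1) bounds its error. ∎

For $\gamma=2$ this gives the identity $\mathcal H_1=|E|\,[\pi_1+(M-1)\pi_2]$.

### B. Ladder networks with prescribed herds

Put $n=M$ if $\gamma_r=1$, and $n=M-1$ if $\gamma_r=\gamma$, where $M\ge2$. Given positive integers $L_0,\dots,L_n$, let $\Lambda_i=\sum_{x=i}^nL_x$ and build the following network.

```
v0 ---- v1 ---- v2 -- ... -- vn ---- v(n+1)     spine
        |       |            |         |
        |       |   rungs    |         | exit
        |       |            |         |
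        w1 ---- w2 -- ... -- wn ------ D
            collector           trunk
```

- Segment $x$ of the *spine* joins $v_x$ to $v_{x+1}$ by $L_x$ links.
- *Rung* $i$ joins $v_i$ to $w_i$ by $\Lambda_i+g_i$ links.
- The *collector* joins each $w_i$, $i<n$, to $w_{i+1}$ by one link.
- The *trunk* has $t$ links and the *exit* has $\ell$ links.

The network is planar and has maximum degree at most three. Every cycle contains a rung, so the girth exceeds $L_n$. Vehicle $i\le n$ starts at $v_i$. When $\gamma_r=\gamma$, vehicle $M$ starts at $v_{n+1}$.

The remaining lengths do not depend on $L$. For $\gamma_r=1$, take

$$g_i=2i,\qquad \ell=t+2M+1,\qquad t\text{ so large that }M^{\gamma-1}t\ge\ell. \tag{2}$$

For $\gamma_r=\gamma$, take $t=1$ and $g_i=g$, with integers $g,\ell$ such that

$$2^{\gamma-1}\ell<g,\qquad B:=g+M^\gamma<(2^\gamma-1)\ell. \tag{3}$$

This is possible for large $\ell$, because $2^{\gamma-1}<2^\gamma-1$. These two numbers are the private and the social price of joining a link that carries one vehicle.

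**Lemma 2.** The recommendation and the best responses are unique. Vehicle $i\le n$ is recommended rung $i$, the collector and the trunk. Its best response is the spine followed by the exit. When $\gamma_r=\gamma$, vehicle $M$ is recommended the exit and keeps it.

*Proof.* Apart from the spine-and-exit route, every route from $v_i$ follows the spine to some $v_j$ and then crosses rung $j$. On reaching $w_j$ it has used

$$|\Lambda_i-\Lambda_j|+\Lambda_j+g_j\ \ge\ \Lambda_i+g_j \tag{4}$$

links. This also holds for $i=n+1$, with $\Lambda_{n+1}=0$.

*Case $\gamma_r=1$.* The unique shortest path from $w_j$ to $\mathcal D$ follows the collector and trunk, and has length $M-j+t$. Indeed, the exit alone is longer, and a detour from $w_a$ to $w_b$ through the spine has more than $|a-b|$ links.

Since $|\Lambda_i-\Lambda_j|\ge|i-j|$, a route from $v_i$ whose first rung is $j$ has length at least $\Lambda_i+i+|i-j|+M+t$. The claimed route attains this value for $j=i$. The spine-and-exit route has the greater length $\Lambda_i+\ell$. This proves the claim about the recommendation.

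The spine and exit are thus empty, and cost vehicle $i$ exactly $\Lambda_i+\ell$. Any other route pays more than $\Lambda_i$ up to the end of its first rung. It then pays $\ell$ for the exit or $M^{\gamma-1}t\ge\ell$ for the trunk, so it is strictly worse.

*Case $\gamma_r=\gamma$.* Write $w_M=\mathcal D$. Define a potential by

$$\phi(v_i)=\Lambda_i+B,\qquad \phi(w_i)=M^\gamma-i^\gamma,$$

interpolated linearly along segments, rungs and the exit. Orient the links downhill, and let $\delta_e$ be the drop on $e$. For any configuration with net flows $J_e$,

$$\sum_eI_e^\gamma\ \ge\ \sum_e|J_e|^\gamma=\sum_e\bigl(|J_e|^\gamma-\delta_eJ_e\bigr)+\sum_\nu\phi(\mathcal O_\nu).$$

We minimize each bracket over the integers.

- On the spine $\delta_e=1$, and $J_e=0$ is a minimizer.
- On $w_iw_{i+1}$ we have $\delta_e=(i+1)^\gamma-i^\gamma$, and $J_e=i$ is a minimizer.
- On rung $i$ we have $\delta_e=1+i^\gamma/(\Lambda_i+g)<B/g$, and on the exit $\delta_e=B/\ell$. By Eq. (3), both lie strictly between $1$ and $2^\gamma-1$, so $J_e=1$ is the only minimizer.

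The claimed configuration attains all these minima and has $I_e=|J_e|$, so it is optimal. Every optimum must then have $I_e=|J_e|$ everywhere and $J_e=1$ on the rungs and exit. Flow conservation leaves the spine empty, which determines the routes.

The spine-and-exit route costs vehicle $i\le n$ exactly $\Lambda_i+2^{\gamma-1}\ell<\Lambda_i+g$. The exit costs vehicle $M$ exactly $\ell<g$. By Eq. (4), every other route is more expensive. ∎

**Lemma 3.** For $1\le q\le M$, the quantities $N$, $|E|$ and $p_q$ depend on $L$ only through the moments $\sum_xL_xx^j$, $0\le j\le q$. Moreover,

$$f_s^\gamma\sum_xL_xx^\gamma\ \le\ M\mathcal H_1-K\ \le\ \sum_xL_xx^\gamma, \tag{5}$$

where $K\ge0$ does not depend on $L$.

*Proof.* We sum the contributions of the links to $|E|\,p_q$. A link of segment $x$ has no recommended traffic, and lies on the best responses of exactly the vehicles $1,\dots,x$, all in one direction. The probability that a specified $j$ of the tagged vehicles, and no others, belong to this set is

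$$\frac{(x)_j\,(M-x)_{q-j}}{(M)_q},$$

where $(x)_j$ is the falling factorial. This is a polynomial in $x$ of degree at most $q$.

A rung link lies on one recommended route and on no best response. All rung links therefore contribute the same law, and their number is $\sum_xxL_x+\sum_ig_i$. The contributions of the other links do not depend on $L$. Finally, $N=|E|-n+1$.

Let $X_x$ count the greedy vehicles among $1,\dots,x$. Segment $x$ has final load $X_x$, and rung $i$ is used exactly when vehicle $i$ complies. Hence

$$M\mathcal H_1=\sum_xL_x\,\langle X_x^\gamma+x-X_x\rangle+K,$$

where $K$ collects the collector, trunk, exit and the $g_i$ extra links of each rung. Each bracket is at most $x^\gamma$, and at least $(f_sx)^\gamma$ by Jensen's inequality. ∎

### C. The best polynomial

Write $\gamma=r+\theta$, with $r$ an integer and $0\le\theta<1$.

**Proposition 4.** Let $1\le q<M$ and $R=R_q(M)$.

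1. If $q<\gamma$, then $R\asymp M^{\gamma-q}$.
2. If $\theta=0$ and $q\ge\gamma$, then $R=1$.
3. If $\theta>0$ and $\gamma<q\le\sqrt M$, then $R\asymp(M/q^2)^{\theta(1-\theta)}$.
4. If $\theta>0$, $q>\gamma$ and $q\ge\sqrt M$, then $e^{-Cq^2/M}\le R-1\le Ce^{-cq^2/M}$.

*Proof.* Part 2 is immediate. In part 1, $P=M^{\gamma-q}x^q$ gives the upper bound. Lagrange interpolation at $0,\dots,q$ gives $M^\gamma\le P(M)\le CRM^q$ for an optimal $P$, which is the lower bound. From now on $\theta>0$ and $q>\gamma$.

**Upper bounds.** Put $d=q-r$, so that $q/(r+1)\le d\le q$. We use

$$y^{\theta-1}=\kappa\int_0^\infty\frac{s^{\theta-1}}{y+s}\,ds\quad(y>0),\qquad \kappa=\frac{\sin\pi\theta}{\pi}, \tag{6}$$

and approximate under the integral, as is standard for Stieltjes functions of matrices [12].

Let $\omega$ be a nonconstant polynomial of degree at most $d$, with $\omega(0)=1$ and only positive real zeros. Then $\omega(-s)\ge1$ for $s\ge0$. Define

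$$F(y)=\kappa\int_0^\infty\frac{s^{\theta-1}}{y+s}\left(1-\frac{\omega(y)}{\omega(-s)}\right)ds .$$

The integrand is a polynomial in $y$ of degree at most $d-1$, and the integral converges for all $y>0$. So $F$ is such a polynomial too, and

$$|y^{1-\theta}F(y)-1|\le|\omega(y)|,\qquad y>0. \tag{7}$$

For part 3, let $\tau=\max\{1,M/d^2\}$ and

$$\omega(y)=\frac{T_d\bigl(1-2(y-\tau)/M\bigr)}{T_d(1+2\tau/M)},$$

where $T_d$ is the Chebyshev polynomial. The zeros of $\omega$ lie in $[\tau,\tau+M]$. On that interval $|\omega|\le1/3$, because $T_d(1+z)\ge1+d^2z$ for $z\ge0$.

The polynomial $P(x)=x^r[1+xF(x+\tau)]$ has degree at most $q$ and vanishes at $0$. By Eq. (7),

$$\frac{P(x)}{x^\gamma}\asymp x^{-\theta}+\Bigl(\frac{x}{x+\tau}\Bigr)^{1-\theta},\qquad 1\le x\le M .$$

The right side is at most $2$. It is at least $\frac12\tau^{-\theta(1-\theta)}$, by the first term if $x\le\tau^{1-\theta}$ and by the second otherwise. Rescaling $P$ gives $R\le C\tau^{\theta(1-\theta)}$. This proves the upper bound in part 3, and in part 4 when $q^2/M$ is bounded.

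For large $q^2/M$ we use a theorem of Buhrman, Cleve, de Wolf and Zalka [8]; see also Ref. [9], Theorem 1. *For $2^{-M}\le\eta\le1/3$, there is a real polynomial $Q$ of degree $O(\sqrt{M\log(1/\eta)})$ with $|Q(0)-1|\le\eta$ and $|Q(x)|\le\eta$ for $x=1,\dots,M$.* We may thus take $\deg Q\le d$ and $\eta=e^{-cd^2/M}\le1/4$.

Write $Q(y)/Q(0)=\prod_i(1-\zeta_iy)$, and replace each complex $\zeta_i$ by its nearest point in $[1/M,1]$. This does not increase $|1-\zeta_ix|=x\,|1/x-\zeta_i|$ for $1\le x\le M$. We obtain an admissible $\omega$ with $|\omega(x)|\le2\eta$ at $x=1,\dots,M$. By Eq. (7), a multiple of $x^{r+1}F(x)$ gives $R\le(1+2\eta)/(1-2\eta)\le1+8\eta$.

**Weights for the lower bounds.** Let $P$ be optimal in Eq. (1). For a finite set $X$ of nonnegative integers containing $0$, define the divided-difference weights

$$W_X(x)=\frac{\prod_{y\in X\setminus\{0\}}y}{\prod_{y\in X\setminus\{x\}}(x-y)},\qquad x\in X .$$

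They annihilate every polynomial of degree at most $|X|-2$.

We start from the set $U=\{0,2\}\cup\{1,4,\dots,J^2\}$, which Špalek used for the OR function [13]. For $1\le j\le J$,

$$|W_U(0)|=1,\qquad |W_U(2)|=\prod_{i=2}^J\Bigl(1-\frac2{i^2}\Bigr)^{-1},\qquad |W_U(j^2)|=\frac{4\,(J!)^2}{|j^2-2|\,(J-j)!\,(J+j)!}.$$

We have $(J!)^2\le(J-j)!(J+j)!$, $|j^2-2|\ge j^2/2$ and $|i^2-j^2|\ge(i-j)^2$. Hence, uniformly in $J\ge1$ and $u\in U$,

$$|W_U(u)|\le\frac{C}{1+u},\qquad \sum_{u'\in U\setminus\{u\}}\frac1{|u-u'|}\le C. \tag{8}$$

**Lower bound in part 3.** Now let $\tau=\lfloor M/q^2\rfloor$ and $z=\lfloor\tau^{1-\theta}\rfloor$. Since $R\ge1$, we may assume that $\tau$ is so large that $2r\le z\le\tau/2$. Take $J=q$ and

$$X=\tau U\cup\{1,\dots,r\}\cup\{z\}\subseteq\{0,\dots,M\}.$$

Then $|X|\ge q+2$. For $x\ne0$ we have $|W_X(x)|=\prod_{y\ne0,x}y/|y-x|$. With Eq. (8), this gives

$$|W_X(z)|\ge z^{-r},\qquad |W_X(i)|\le C\quad(1\le i\le r),\qquad |W_X(\tau u)|\le\frac{Cz}{u\,(\tau u)^{r+1}}\quad(u\ne0).$$

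Since $\sum_xW_X(x)P(x)=0$, Eq. (1) yields

$$z^\theta\le|W_X(z)|\,P(z)\le R\sum_{x\ne z}|W_X(x)|\,x^\gamma\le CR\Bigl(1+z\tau^{\theta-1}\sum_{u\ne0}u^{\theta-2}\Bigr)\le CR .$$

Thus $R\ge c\,(M/q^2)^{\theta(1-\theta)}$.

**Lower bound in part 4.** Let $0\in X\subseteq\{0,\dots,M\}$ with $|X|\ge q+2$, and put $S=\sum_{y\in X\setminus\{0\}}1/y$. By Eq. (6),

$$x^\gamma=\kappa\int_0^\infty s^{\theta-1}\frac{x^{r+1}}{x+s}\,ds,\qquad x\ge0 .$$

The fraction equals $(-s)^{r+1}/(x+s)$ plus a polynomial in $x$ of degree $r$, and the weights annihilate that polynomial. Partial fractions then give

$$\Bigl|\sum_xW_X(x)x^\gamma\Bigr|=\kappa\int_0^\infty s^{\gamma-1}\prod_{y\ne0}\Bigl(1+\frac sy\Bigr)^{-1}ds\ \ge\ \kappa\,\Gamma(\gamma)\,S^{-\gamma}.$$

Subtracting $\sum_xW_X(x)P(x)=0$ and using Eq. (1), we obtain

$$(R-1)\sum_x|W_X(x)|\,x^\gamma\ \ge\ c\,S^{-\gamma}. \tag{9}$$

Put $m=\lceil(12+\gamma)q^2/M\rceil$, so that $\gamma+1\le m\le Cq^2/M$. By Eq. (9), it suffices to find $X$ with $S\le Cm$ and $\sum_x|W_X(x)|x^\gamma\le e^{Cm}$. If $m>q$, the set $X=\{0,\dots,q+1\}$ works, because $|W_X(x)|=\binom{q+1}x$.

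If $m\le q$, take $J=\lceil q/m\rceil$ and replace each point of $U$ by a block:

$$X=\{mu+l:\ u\in U,\ 0\le l<m\}.$$

Then $|X|=m(J+2)\ge q+2$, $\max X<3mJ^2\le12q^2/m\le M$, and $S\le Cm$.

We estimate $W_X(mu+l)$. Its numerator is at most $(m-1)!\prod_{u'\ne0}(mu')^me^{m/u'}$. In its denominator, the block of $u$ contributes $l!\,(m-1-l)!\ge2^{-m}(m-1)!$. A block with $|u'-u|=D\ge1$ contributes at least

$$\prod_{i=1}^m\bigl(m(D-1)+i\bigr)\ \ge\ \prod_{i=1}^m mD\,(i/m)^{1/D}\ \ge\ (mD)^me^{-m/D},$$

by the weighted arithmetic–geometric mean inequality and $m!\ge(m/e)^m$. Equation (8) now gives

$$|W_X(mu+l)|\le e^{Cm}|W_U(u)|^m\le e^{C'm}(1+u)^{-m}.$$

Since $m\ge\gamma+1$,

$$\sum_x|W_X(x)|\,x^\gamma\le e^{C'm}m^{\gamma+1}\sum_{u\in U}\frac1{1+u}\le e^{C''m}.\qquad∎$$

## IV. Results

**Theorem 1.** Let $\gamma>1$, $M\ge2$ and $1\le q\le M$. Put $n=M$ for $\gamma_r=1$ and $n=M-1$ for $\gamma_r=\gamma$. Then

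$$f_s^\gamma\,R_q(n)\ \le\ \rho_q\ \le\ R_q(M).$$

In particular, $\rho_q=R_q(M)$ exactly when $\gamma_r=1$ and $f_s=1$. The lower bound has the following strengthenings.

(a) It holds on planar networks of maximum degree three and arbitrarily large girth, with no ties.

(b) For any fixed $h$, it holds even if the closure knows the law of the radius-$h$ neighborhood of the sampled link, including the recommended loads and the tagged vehicles' variables there.

(c) For $\gamma_r=1$, it holds up to a factor depending only on $\gamma$ when origins are independent and uniform on a specified set of nodes.

*Proof.* The upper bound is Lemma 1. By linear programming duality applied to Eq. (1), $R_q(n)$ is the maximum of $\sum_xa_xx^\gamma/\sum_xb_xx^\gamma$ over nonnegative vectors with $\sum_xb_xx^\gamma>0$ and

$$\sum_{x=0}^na_xx^j=\sum_{x=0}^nb_xx^j,\qquad 0\le j\le q. \tag{10}$$

These vectors lie in a rational polyhedral cone, in which rational points are dense. So integer vectors come arbitrarily close to the maximum.

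Fix such $a,b$ and a positive integer $k$, and build two ladders with

$$L_x=Aa_x+k,\qquad L'_x=Ab_x+k,$$

where $A$ is a positive integer. By Lemma 3, they have the same $N$, $|E|$ and $p_q$. A closure with error factor $\rho$ returns the same value on both, so $\mathcal H_1(L)\le\rho\,\mathcal H_1(L')$. Letting $A\to\infty$ in Eq. (5) proves the lower bound. Taking $k$ large proves (a).

For (b), take $k>2h+2$. Call a link of a segment or rung *interior* if it is not among the first or last $h+1$ links of that path. An interior link sees a bare path along which all variables are constant, so the count in Lemma 3 applies to these links. The other links correspond one-to-one between the two ladders, with identical neighborhoods and variables.

For (c), draw the origins independently and uniformly from $v_1,\dots,v_M$. The proof of Lemma 2 still applies, because shortest paths do not interact and the trunk still carries all $M$ vehicles. In Lemma 3, the spine probability becomes $(x/M)^j(1-x/M)^{q-j}$, and all rung links still contribute the same law. The load $X_x$ is binomial with mean $f_sx$, so $(f_sx)^\gamma\le\langle X_x^\gamma\rangle\le Cx^\gamma$. Each rung link has expected cost at most $C$. Thus Eq. (5) holds with its right side multiplied by a constant. ∎

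Combining Theorem 1 with Proposition 4 gives Table I.

| Exponent | Tagged vehicles | Optimal error factor |
|---|---|---|
| any $\gamma>1$ | $q<\gamma$ | $\rho_q\asymp M^{\gamma-q}$ |
| integer | $q\ge\gamma$ | $\rho_q=1$ |
| non-integer | $\gamma<q\le\sqrt M$ | $\rho_q\asymp(M/q^2)^{\theta(1-\theta)}$ |
| non-integer | $q>\gamma$ and $\sqrt M\le q<n$ | $e^{-Cq^2/M}\le\rho_q-1\le Ce^{-cq^2/M}$ |

*Table I. Worst-case accuracy of the best closure, for $\gamma_r\in\{1,\gamma\}$. In the first and third rows, the lower-bound constants include the factor $f_s^\gamma$. In the last row, the lower bound is for $f_s=1$.*

For non-integer $\gamma$, $f_s=1$ and $\varepsilon$ below a constant depending on $\gamma$, the number of tagged vehicles needed for relative error $\varepsilon$ is therefore of order

$$\min\Bigl\{M,\ \sqrt{M\log(1/\varepsilon)}\Bigr\}.$$

An exact answer then requires $q\ge n$, which is the exhaustive description with at most one vehicle left out.

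### A. The critical fraction of greedy vehicles

With shortest-path recommendations, Ref. [4] finds that switching lowers the cost up to a critical fraction $f_s^*$, and compares methods by how well they locate it. When $R_q(M)$ is large, no closure of order $q$ can locate this fraction on all networks.

**Theorem 2.** Let $\gamma_r=1$ and $0<\varepsilon<1/2$. There is $R_0=R_0(\varepsilon,\gamma)$ with the following property. Whenever $R_q(M)>R_0$, there are two ladders with the same $N$, $|E|$ and $p_q$ such that, for all $f_s\in[\varepsilon,1-\varepsilon]$, one has $\Delta\mathcal H<0$ and the other has $\Delta\mathcal H>1/\varepsilon$.

*Proof.* Choose integer vectors satisfying Eq. (10) with $\sum_xa_xx^\gamma\ge R_0V$, where $V=\sum_xb_xx^\gamma>0$. Build $L$ and $L'$ as above, both with trunk length $t=\lceil AV\sqrt{R_0}/M^\gamma\rceil$. Condition (2) holds for large $A$.

Measure total costs in units of $AV$, and let $A\to\infty$. Before switching, the trunk costs $\sqrt{R_0}$. The rungs cost at most $1$, because $\sum_xa_xx=\sum_xb_xx\le V$. After switching, the trunk carries $(1-f_s)M$ vehicles and the exit carries $f_sM$, while $\ell/t\to1$. By Eq. (5), up to terms that vanish as $A\to\infty$,

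$$1+\Delta\mathcal H(L')\le f_s^\gamma+(1-f_s)^\gamma+R_0^{-1/2},\qquad 1+\Delta\mathcal H(L)\ge\frac{f_s^\gamma R_0}{\sqrt{R_0}+1}.$$

Since $f_s^\gamma+(1-f_s)^\gamma\le\varepsilon^\gamma+(1-\varepsilon)^\gamma<1$, a large $R_0$ gives both conclusions. ∎

For $\gamma=2$ and large $M$, the theorem applies to every one-vehicle closure, whereas two vehicles determine the whole curve $\Delta\mathcal H(f_s)$. For non-integer $\gamma$, it applies whenever $q/\sqrt M$ is below a constant depending on $\varepsilon$ and $\gamma$.

### B. Herd effect given the whole recommended flow

Theorem 1(b) shows that knowing the nearby traffic does not help in the worst case. The situation changes if we keep the identity of each link and condition on the entire recommended flow.

**Theorem 3.** Fix any network and origins. Suppose that the recommendation is uniform among all minimizing configurations, and that vehicles choose among their best responses uniformly and independently. Condition on the directed recommended flow and on the greedy set. Let $\lambda_e=\sum_\nu\Pr[\nu\text{ ends up on }e]$. Then, for every link,

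$$\max\{\lambda_e,\lambda_e^\gamma\}\ \le\ \langle\tilde I_e^\gamma\rangle\ \le\ \Bigl(1+\frac{C}{1+\lambda_e}\Bigr)\max\{\lambda_e,\lambda_e^\gamma\}.$$

*Proof.* The lower bound follows from integrality and Jensen's inequality.

In a minimizing configuration, no link is used in both directions and the flow has no directed cycle. Otherwise, cancelling and decomposing into paths again would lower some loads and raise none. Every decomposition of this flow into routes is also a minimizer.

Give link $e'$ exactly $I^*_{e'}$ slots, and visit the nodes other than $\mathcal D$ in topological order. At each node, match the vehicles present uniformly to the outgoing slots. Each decomposition arises from exactly $\prod_{e'}I^*_{e'}!$ sequences of matchings, so this procedure samples the conditional law. Given the earlier matchings, each single vehicle continues as a Markov walk that picks outgoing links in proportion to their loads.

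We use the permanent inequality of Carlen, Lieb and Loss [14]. *For a uniform permutation $\pi$ of a finite set and nonnegative functions $F_\nu$ on that set,*

$$\Bigl\langle\prod_\nu F_\nu(\pi(\nu))\Bigr\rangle\le\prod_\nu\bigl\langle F_\nu(\pi(\nu))^2\bigr\rangle^{1/2}.$$

Let $Y_\nu$ indicate that $\nu$ ends up on $e$. For $s\ge0$, let $Z_\nu^{(j)}$ be the expectation of $e^{2sY_\nu}$ given the first $j$ matchings. The law of a best response depends only on the loads and on the vehicle's own recommended route. Hence $Z_\nu^{(j)}$ depends only on the part of that route revealed so far.

The permanent inequality therefore makes $\prod_\nu(Z^{(j)}_\nu)^{1/2}$ a supermartingale in $j$. Given all the matchings, the $Y_\nu$ are independent. By Jensen's inequality, the final value of the supermartingale then dominates the conditional mean of $e^{s\tilde I_e}$. Thus

$$\langle e^{s\tilde I_e}\rangle\le\prod_\nu\bigl[1+\langle Y_\nu\rangle(e^{2s}-1)\bigr]^{1/2}\le\exp\Bigl[\frac{\lambda_e}2(e^{2s}-1)\Bigr]. \tag{11}$$

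If $\lambda_e\le1$, use $y^\gamma\le C(e^y-1)$ and Eq. (11) with $s=1$. This gives $\langle\tilde I_e^\gamma\rangle\le C\lambda_e$.

If $\lambda_e\ge1$, use $y^\gamma\le\lambda_e^\gamma e^{\gamma(y/\lambda_e-1)}$ and Eq. (11) with $s=\gamma/\lambda_e$. This gives $\langle\tilde I_e^\gamma\rangle\le\lambda_e^\gamma(1+C/\lambda_e)$. ∎

## V. Conclusion

We have determined the worst-case accuracy available between the mean-field and exhaustive descriptions of the re-routing game. The two-vehicle statistic suggested in Ref. [4], if known exactly, determines the cost for $\gamma=2$. For every other $\gamma>1$ and any fixed positive greedy fraction, its worst-case error grows as a power of $M$. For bounded error, integer exponents require $\gamma$ tagged vehicles and non-integer exponents require order $\sqrt M$, and these numbers also suffice.

Theorem 3 shows where the missing information lies. Under uniform tie-breaking, once the whole recommended flow is fixed, correlations between drivers change the cost by at most a constant factor. The unbounded errors arise when different links and different flows are pooled into one statistic. It remains open how large the optimal error is when the instances are restricted to regular graphs with uniformly random origins and destination.
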